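\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vare}{\varepsilon}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\distrf}{\stackrel{\mathcal{D}_{\mathrm f}}{\longrightarrow}}
\newcommand{\flim}[1]{\mathcal{D}_{\mathrm f}\text{-}\!\lim_{#1\to\infty}\,}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Pro}[Thm]{Proposition.}

\begin{document}

\begin{center}
 {\bfseries\Large A short proof of the iterated scaling limits for aggregated
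  random coefficient AR(1) and INAR(1) processes in the case $\beta=1$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We sum $N$ independent copies of a stationary random coefficient AR(1) or INAR(1)
process, centered given the coefficient, over a time interval of length $nt$.
The coefficient has density $\psi(x)(1-x)$ on $(0,1)$, where $\psi$ has a finite
positive limit at $1$. Ned\'enyi and Pap proved that, after scaling, the finite
dimensional distributions of these sums have Brownian limits when $N\to\infty$ and
then $n\to\infty$, and also in the opposite order. We give a short, self-contained
proof of their theorems, in which the only probabilistic limit theorems used are the
classical central limit theorem and L\'evy's continuity theorem. In the INAR(1) model
the innovations are Poisson, as in their paper. In the AR(1) model they may be any
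centered i.i.d.\ variables with finite variance, not necessarily Gaussian.
\end{abstract}

\section{Introduction}

Aggregation theory asks how the dynamics of many individual units show up in their
sum. A basic example goes back to Robinson \cite{Rob} and Granger \cite{Gra}: adding
independent AR(1) processes with randomly drawn coefficients can produce long memory.
If one also sums over a long time interval, then the limit may depend on whether the
number of units or the length of the interval is sent to infinity first.

Pilipauskait\.e and Surgailis \cite{PilSur} studied these iterated limits for AR(1)
processes, and Barczy, Ned\'enyi and Pap \cite{BarNedPap} did so for integer-valued
autoregressive (INAR(1)) processes. Both papers survey the related literature,
including that on network traffic. The boundary case between short and long memory
was settled for both models by Ned\'enyi and Pap \cite{NedPap}. The purpose of this
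note is to simplify the proofs of their four theorems.

We write $\NN=\{1,2,\ldots\}$, $\ZZ_+=\NN\cup\{0\}$ and $\RR_+=[0,\infty)$. The
relation $\sim$ means that the ratio of its two sides tends to $1$, and
$B=(B_t)_{t\in\RR_+}$ is a standard Wiener process. The symbols $\distrf$ and
$\mathcal{D}_{\mathrm f}\text{-}\lim$ refer to convergence of finite dimensional
distributions. An iterated limit includes the assertion that the inner limit exists
for each value, at least $2$, of the outer index.

In both models the coefficient $\alpha$ is drawn once, from a density
\begin{equation}\label{density}
 \psi(x)(1-x)^\beta,\quad x\in(0,1),
 \qquad\text{where}\quad \lim_{x\uparrow1}\psi(x)=\psi_1\in(0,\infty)
\end{equation}
and $\psi$ is integrable. We denote probability and expectation given $\alpha=a$ by
$\PP_a$ and $\EE_a$. The randomized AR(1) process is, under each $\PP_a$, the strictly
stationary solution of
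\begin{equation}\label{AR}
 X_k=aX_{k-1}+\vare_k,\qquad k\in\NN,
\end{equation}
where the innovations $\vare_k$ are i.i.d., independent of $\alpha$, and have mean
zero and variance $\sigma^2<\infty$. The randomized INAR(1) process satisfies, under
each $\PP_a$,
\begin{equation}\label{INAR}
 X_k=\sum_{j=1}^{X_{k-1}}\xi_{k,j}+\vare_k,\qquad k\in\NN.
\end{equation}
Here the $\xi_{k,j}$ are Bernoulli with mean $a$, the $\vare_k$ are Poisson with mean
$\lambda\in(0,\infty)$, $X_0$ is Poisson with mean $\lambda/(1-a)$, and all these
variables are independent. Thinning and adding $\vare_k$ preserve the law of $X_0$, so
this process is also strictly stationary under $\PP_a$.

For either model, take independent copies $(\alpha^{(j)},X^{(j)})$, $j\in\NN$, of the
pair $(\alpha,X)$, and put
\begin{equation}\label{S}
 \tS^{(N,n)}_t:=\sum_{j=1}^N\sum_{k=1}^{\lfloor nt\rfloor}
 \bigl(X^{(j)}_k-\EE(X^{(j)}_k\,|\,\alpha^{(j)})\bigr),\qquad t\in\RR_+ .
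\end{equation}
The iterated limits of these processes for $\beta\in(-1,1)$ and for $\beta>1$ are
given in \cite{PilSur} and \cite{BarNedPap}. For $\beta=1$, Ned\'enyi and Pap
\cite{NedPap} showed that
\[
 \flim{n}\flim{N}\frac{\tS^{(N,n)}}{\sqrt{nN\log n}}=\sqrt{2c}\,B,
 \qquad
 \flim{N}\flim{n}\frac{\tS^{(N,n)}}{\sqrt{nN\log N}}=\sqrt{c}\,B,
\]
with $c=\lambda\psi_1$ in the INAR(1) model and $c=\sigma^2\psi_1/2$ in the AR(1)
model with Gaussian innovations. These statements are Theorems \ref{T1}, \ref{T2},
\ref{T3} and \ref{T4} below, numbered as in the arXiv version of \cite{NedPap}.

The proof in \cite{NedPap}, which is the only one we know of, takes the inner limits
from \cite{BarNedPap}. For the first order of iteration it evaluates a double sum
through harmonic numbers, with a further comparison in the AR(1) case. For the second
it verifies the hypotheses of a limit theorem for triangular arrays
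\cite[Theorem 7.1]{Res}, obtains a $1$-stable limit, and estimates three corrections
to the centering. The stable limit is then removed by a division by $\log N$.

We need neither the exact double sum nor the stable limit. The covariance of one
centered copy at lag $k$ is asymptotic to $c/k$, and its conditional long-run variance
exceeds $x$ with probability asymptotic to $c/x$. Summing the first relation and
integrating the second produce the two logarithms, in the same way for both models.
We also prove the inner limits. For this we write a partial sum of one copy, given
$\alpha$, as a sum of i.i.d.\ variables plus two boundary terms, so that no limit
theorem for dependent variables is required.

The ingredients are classical. For AR(1) processes the decomposition is that of
Beveridge and Nelson, used for limit theorems by Phillips and Solo \cite{PhiSol}. For
INAR(1) processes it is the counting argument behind Little's law, see Glynn and Whitt
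\cite{GlyWhi}, and Guo and Hong \cite{GuoHon} for a version for branching processes
with immigration. Passing from the decay of covariances to a Gaussian limit is the
route indicated in \cite[Section 1]{PilSur} for $\beta\in(0,1)$. The reduction of the
second order of iteration to a sum of conditional long-run variances is already in
\cite{BarNedPap,NedPap}. Our estimate for that sum amounts to a case of the weak law of
large numbers for positive variables with infinite mean, by way of an Abelian theorem
for Laplace transforms, see Feller \cite[Sections VII.7 and XIII.5]{Fel}. We prove what
we need of all of these.

\section{Iterated limits for randomized INAR(1) processes with Poisson innovations}
\label{SecINAR}

Let $(X_k)_{k\in\ZZ_+}$ be the process \eqref{INAR}, and put
\[
 Y_k:=X_k-\frac{\lambda}{1-\alpha},\qquad T_m:=\sum_{k=1}^mY_k,\qquad k,m\in\ZZ_+ .
\]
Thus $\tS^{(N,n)}$ is a sum of $N$ independent copies of
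$(T_{\lfloor nt\rfloor})_{t\in\RR_+}$. We start with two facts about a single copy
whose coefficient $a\in(0,1)$ is fixed.

\begin{Pro}\label{P1}
Under $\PP_a$ the sequence $(Y_k)_{k\in\ZZ_+}$ is strictly stationary and centered, and
\[
 \EE_a(Y_0Y_k)=v(a)a^k,\quad k\in\ZZ_+,
 \qquad\text{where}\quad v(a):=\frac{\lambda}{1-a}.
\]
\end{Pro}

\noindent{\bf Proof of Proposition \ref{P1}.}
Each $X_k$ is Poisson with mean and variance $v(a)$, and \eqref{INAR} gives
$\EE_a(Y_k\,|\,Y_0,\ldots,Y_{k-1})=aY_{k-1}$. The formula follows by induction.
\proofend

\begin{Pro}\label{P2}
Under $\PP_a$, as $n\to\infty$,
\[
 \bigl(n^{-1/2}\,T_{\lfloor nt\rfloor}\bigr)_{t\in\RR_+}\distrf\sqrt{w(a)}\,B,
 \qquad\text{where}\quad w(a):=\frac{\lambda(1+a)}{(1-a)^2}.
\]
\end{Pro}

\noindent{\bf Proof of Proposition \ref{P2}.}
We realize the process as the size of a population, in which $X_0$ individuals arrive
at time $0$ and $\vare_k$ arrive at time $k\in\NN$. Independently of these numbers,
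the individuals have i.i.d.\ lifetimes distributed as $L$, where
$\PP_a(L>\ell)=a^\ell$, $\ell\in\ZZ_+$. An individual arriving at time $k$ with
lifetime $\ell$ is present at times $k,\ldots,k+\ell-1$. Let $X_k$ be the number
present at time $k$. By the lack of memory of $L$, given the history up to time $k$,
the remaining lifetimes of these $X_k$ individuals (not counting time $k$) are
independent copies of $L-1$. In particular, they survive the next step independently
with probability $a$, so $(X_k)$ has the law prescribed by \eqref{INAR}.

Let $R_k$ be the sum of these remaining lifetimes, and let $Z_k$ be the sum of the
lifetimes of the $\vare_k$ newcomers. Then
\[
 X_k+R_k=R_{k-1}+Z_k,\qquad k\in\NN,
\]
because both sides count the time spent in the population, from time $k$ on, by those
who have arrived by time $k$. The $Z_k$ are i.i.d.\ compound Poisson variables with
mean $\lambda\EE_a L=\lambda/(1-a)$ and variance $\lambda\EE_a L^2=w(a)$. Summing over
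$k$ gives
\begin{equation}\label{decomp}
 T_m=\sum_{k=1}^m(Z_k-\EE_aZ_k)+R_0-R_m .
\end{equation}
The $R_k$ are finite and identically distributed, since the $X_k$ are. Hence
$n^{-1/2}(R_0-R_{\lfloor nt\rfloor})\to0$ in probability. The central limit theorem,
applied to disjoint blocks of the $Z_k$, now gives the assertion.
\proofend

\medskip

Suppose from now on that \eqref{density} holds with $\beta=1$, and put
$c:=\lambda\psi_1$. The formulas for $v$ and $w$ show that, as $a\uparrow1$,
\begin{gather}
 g(a):=v(a)\psi(a)(1-a)\to c,\quad\text{and $g$ is integrable on $(0,1)$,}
 \label{g}\\
 w(a)\sim\frac{2c}{\psi_1(1-a)^2},\quad
 \text{and $w$ is continuous and strictly increasing.}\label{w}
\end{gather}
The next two proofs use the model only through the two propositions and these
properties, with $c>0$.

\begin{Thm}\label{T1}
For the INAR(1) model \eqref{INAR}, under \eqref{density} with $\beta=1$,
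\[
 \flim{n}\flim{N}(nN\log n)^{-1/2}\,\tS^{(N,n)}=\sqrt{2\lambda\psi_1}\,B .
\]
\end{Thm}

\noindent{\bf Proof of Theorem \ref{T1}.}
By Proposition \ref{P1} and \eqref{g}, the sequence $(Y_k)$ is stationary, centered
and square integrable under $\PP$, with covariances $r(k)=\int_0^1a^kg(a)\,\dd a$. By
the multivariate central limit theorem, $N^{-1/2}\tS^{(N,n)}$ converges in finite
dimensional distributions, as $N\to\infty$, to a centered Gaussian process with
covariances $\EE(T_{\lfloor ns\rfloor}T_{\lfloor nt\rfloor})$. It therefore suffices to
show that these, divided by $n\log n$, tend to $2cs$ for $0<s\leq t$.

The probability densities $(k+1)a^k$ on $(0,1)$ tend to zero uniformly on
$(0,1-\delta]$ for every $\delta\in(0,1)$. So \eqref{g} yields $r(k)\sim c/k$. For
$V(m):=\EE T_m^2$ we obtain, by summing twice,
\[
 V(m+1)-V(m)=r(0)+2\sum_{k=1}^mr(k)\sim2c\log m,\qquad V(m)\sim2c\,m\log m .
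\]
Since $\EE(T_m-T_\ell)^2=V(m-\ell)$ for $\ell\leq m$, it follows that
\begin{align*}
 \frac{\EE(T_{\lfloor ns\rfloor}T_{\lfloor nt\rfloor})}{n\log n}
 &=\frac{V(\lfloor ns\rfloor)+V(\lfloor nt\rfloor)
        -V(\lfloor nt\rfloor-\lfloor ns\rfloor)}{2n\log n}\\
 &\to c\bigl(s+t-(t-s)\bigr)=2cs ,
\end{align*}
where for $s=t$ we used $V(0)=0$. The limit process is thus $\sqrt{2c}\,B$.
\proofend

\begin{Thm}\label{T2}
For the INAR(1) model \eqref{INAR}, under \eqref{density} with $\beta=1$,
\[
 \flim{N}\flim{n}(nN\log N)^{-1/2}\,\tS^{(N,n)}=\sqrt{\lambda\psi_1}\,B .
\]
\end{Thm}

\noindent{\bf Proof of Theorem \ref{T2}.}
Fix $t_1,\ldots,t_d\in\RR_+$ and $\theta_1,\ldots,\theta_d\in\RR$, and put
\[
 W:=w(\alpha),\qquad
 q:=\frac12\var\Bigl(\sum_{\ell=1}^d\theta_\ell B_{t_\ell}\Bigr),\qquad
 s_N:=\frac{q}{N\log N}.
\]
By the independence of the copies, Proposition \ref{P2}, and bounded convergence with
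respect to the law of $\alpha$,
\[
 \lim_{n\to\infty}
 \EE\exp\biggl\{\frac{\ii}{\sqrt{nN\log N}}
   \sum_{\ell=1}^d\theta_\ell\tS^{(N,n)}_{t_\ell}\biggr\}
 =\bigl(\EE\ee^{-s_NW}\bigr)^N .
\]
The right side is continuous in $(\theta_1,\ldots,\theta_d)$, so the inner limit
exists by the continuity theorem. The corresponding characteristic function of
$\sqrt c\,B$ is $\ee^{-cq}$. Hence it remains to prove, for $q>0$, that
\begin{equation}\label{goal}
 N\bigl(1-\EE\ee^{-s_NW}\bigr)\to cq\qquad\text{as } N\to\infty .
\end{equation}

By \eqref{density} and \eqref{w}, as $a\uparrow1$,
\[
 \PP(W>w(a))=\PP(\alpha>a)\sim\frac{\psi_1(1-a)^2}{2}\sim\frac{c}{w(a)} .
\]
Thus $\PP(W>x)\sim c/x$ as $x\to\infty$, and there is a constant $C$ with
$\PP(W>x)\leq C/x$ for all $x>0$. Consequently, as $s\downarrow0$,
\begin{align*}
 \frac{1-\EE\ee^{-sW}}{s}&=\int_0^\infty\ee^{-sx}\PP(W>x)\,\dd x\\
 &=\int_0^{1/s}\PP(W>x)\,\dd x+O(1)\sim c\log\frac1s .
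\end{align*}
Indeed, the error term is at most
$\int_0^{1/s}Cs\,\dd x+\int_{1/s}^\infty Cs\,\ee^{-sx}\,\dd x\leq2C$ in absolute
value. Taking $s=s_N$ gives \eqref{goal}, because $\log(1/s_N)\sim\log N$.
\proofend

\section{Iterated limits for randomized AR(1) processes with finite variance
innovations}

Let $(\vare_k)_{k\in\ZZ}$ be i.i.d.\ variables, independent of $\alpha$, with mean zero
and variance $\sigma^2\in\RR_+$. The stationary solution of \eqref{AR} is
$X_k=\sum_{\ell\geq0}\alpha^\ell\vare_{k-\ell}$, where the series converges in mean
square under each $\PP_a$. Gaussian innovations give the model of
\cite[Section 3]{NedPap}. The centering in \eqref{S} now vanishes, so we put
$Y_k:=X_k$ and $T_m:=\sum_{k=1}^mY_k$.

\begin{Pro}\label{P3}
For the AR(1) model, Proposition \ref{P1} holds with $v(a):=\sigma^2/(1-a^2)$.
\end{Pro}

\noindent{\bf Proof of Proposition \ref{P3}.}
The series gives stationarity, $\EE_aX_0=0$ and
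$\EE_a(X_0X_k)=\sigma^2\sum_{\ell\geq0}a^{2\ell+k}=v(a)a^k$.
\proofend

\begin{Pro}\label{P4}
For the AR(1) model, Proposition \ref{P2} holds with $w(a):=\sigma^2/(1-a)^2$.
\end{Pro}

\noindent{\bf Proof of Proposition \ref{P4}.}
Put $Z_k:=\vare_k/(1-a)$ and $R_k:=aX_k/(1-a)$. Then \eqref{AR} reads
$X_k+R_k=R_{k-1}+Z_k$, so \eqref{decomp} holds. The $Z_k$ are i.i.d.\ with mean zero
and variance $w(a)$, and the $R_k$ are identically distributed. Hence the boundary
terms are again negligible, and the central limit theorem gives the assertion.
\proofend

\begin{Thm}\label{T3}
For the AR(1) model \eqref{AR}, under \eqref{density} with $\beta=1$,
\[
 \flim{n}\flim{N}(nN\log n)^{-1/2}\,\tS^{(N,n)}=\sqrt{\sigma^2\psi_1}\,B .
\]
\end{Thm}

\begin{Thm}\label{T4}
For the AR(1) model \eqref{AR}, under \eqref{density} with $\beta=1$,
\[
 \flim{N}\flim{n}(nN\log N)^{-1/2}\,\tS^{(N,n)}
 =\sqrt{\frac{\sigma^2\psi_1}{2}}\,B .
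\]
\end{Thm}

\noindent{\bf Proof of Theorems \ref{T3} and \ref{T4}.}
If $\sigma=0$, then all the processes vanish. Otherwise
$g(a)=\sigma^2\psi(a)/(1+a)$ and $w(a)=\sigma^2/(1-a)^2$ satisfy \eqref{g} and
\eqref{w} with $c:=\sigma^2\psi_1/2>0$. By Propositions \ref{P3} and \ref{P4}, the
proofs of Theorems \ref{T1} and \ref{T2} apply without change, and give the limits
$\sqrt{2c}\,B$ and $\sqrt c\,B$.
\proofend

\begin{thebibliography}{99}

\bibitem{BarNedPap}
M.~Barczy, F.~Ned\'enyi and G.~Pap.
Iterated limits for aggregation of randomized INAR(1) processes with Poisson
innovations. \emph{J. Math. Anal. Appl.}, 451(1):524--543, 2017. arXiv:1509.05149.

\bibitem{Fel}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications, Vol.~II}.
Second edition. Wiley, New York, 1971.

\bibitem{GlyWhi}
P.~W. Glynn and W.~Whitt.
A central-limit-theorem version of $L=\lambda W$.
\emph{Queueing Systems}, 1(2):191--215, 1986.

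\bibitem{Gra}
C.~W.~J. Granger.
Long memory relationships and the aggregation of dynamic models.
\emph{J. Econometrics}, 14(2):227--238, 1980.

\bibitem{GuoHon}
J.~Guo and W.~Hong.
Precise large deviations for the total population of heavy-tailed subcritical
branching process with immigration. arXiv:2405.04073, 2024.

\bibitem{NedPap}
F.~Ned\'enyi and G.~Pap.
Iterated scaling limits for aggregation of random coefficient AR(1) and INAR(1)
processes. \emph{Statist. Probab. Lett.}, 118:16--23, 2016. arXiv:1601.04679.

\bibitem{PhiSol}
P.~C.~B. Phillips and V.~Solo.
Asymptotics for linear processes. \emph{Ann. Statist.}, 20(2):971--1001, 1992.

\bibitem{PilSur}
V.~Pilipauskait\.e and D.~Surgailis.
Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes.
\emph{Stochastic Process. Appl.}, 124(2):1011--1035, 2014.

\bibitem{Res}
S.~I. Resnick. \emph{Heavy-Tail Phenomena}. Springer, New York, 2007.

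\bibitem{Rob}
P.~M. Robinson.
Statistical inference for a random coefficient autoregressive model.
\emph{Scand. J. Statist.}, 5(3):163--168, 1978.

\end{thebibliography}

\end{document}
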